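# Optimal burn-in of reversible birth or death samplers for finite range point processes started from the empty configuration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reversible jump samplers of point processes are often started from the empty configuration, and accelerated by designing better proposition kernels. We determine how far this can go.

Consider a locally stable point process with finite range and bounded attraction in a growing window. Assume that its density and pressure converge to positive limits $\rho$ and $p$, and let $n$ be its typical number of points. Among time-homogeneous reversible samplers that change the number of points by at most one per step, the least number of steps needed to reach equilibrium in total variation from the empty configuration is
$$(1+o(1))\;n\coth\frac{p}{2\rho}.$$
Neither translation invariance nor weak interaction is assumed. For a Poisson process the optimum is $\frac{e+1}{e-1}n\approx2.164\,n$, whereas the Geyer and Møller algorithm needs at least $(1-o(1))n\log n$ steps. The optimal kernel comes from a random construction, and we do not bound the cost of computing it.

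**Key-words:** RJMCMC, point process sampler, birth or death, burn-in, fastest mixing Markov chain, pressure.

## Introduction

Ortner, Descombes and Zerubia [15] enrich the Geyer and Møller sampler [6] with state dependent kernels, such as birth or death in a neighborhood and pre-explorative updates. They keep reversibility through Green's framework [9] and prove geometric ergodicity. They then measure the gain by starting from the empty configuration and plotting a total variation distance against the number of steps. We ask what the best such curve is, over all the kernels one could design.

Three lines of work are close to this question.

- **Specific dynamics.** Rapid mixing is known for birth and death processes and for block dynamics, under conditions on the activity or on spatial mixing [7], [11], [13]. Hayes and Sinclair [10] prove a lower bound of order $n\log n$ for spin systems of bounded degree, with uniformly chosen sites and a worst initial state.
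- **Fastest chains.** The problem introduced in [1] optimizes the second eigenvalue. Fill and Kahn [3] treat a fixed initial state on a path. Time-inhomogeneous chains can mix in twice the diameter [14].
- **Speed and entropy.** The bounds of Varopoulos and Carne [18], [2] limit the speed of a reversible chain. The sharp form $2\ell\operatorname{artanh}\ell\le h$, for the speed and entropy of symmetric nearest neighbor walks on groups, is due to Gouëzel, Mathéus and Maucourant [8]. Similar inequalities for mean values appear as speed limits in stochastic thermodynamics [19].

Our lower bound is a version of this last inequality that holds with high probability. Its proof uses forward and backward martingales, as in Peyre [16].

The main contribution is that the bound is attained for every target in a large class. The stationary law is prescribed, and the chain has no clock and no memory beyond the current configuration. We build a tree of configurations on which almost every birth lowers the density with respect to the target by nearly the same factor. The sampler is a backtracking walk on this tree, an idea that goes back to Sinclair and Jerrum [17]. The tree is obtained by random thinning, and its analysis borrows from soft covering [20], oriented percolation on the cube [4] and size-biasing [12].

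Section 3 states the result and Section 4 proves the lower bound. Sections 5 and 6 build the sampler, and Section 7 gives examples.

## 1 Notations

| | |
|---|---|
| $S=[0,m]^2\times M$ | window and space of marks |
| $\nu$ | Lebesgue measure times a probability measure on $M$ |
| $V=m^2$ | total mass of $\nu$ |
| $\mathbf x$, $\lvert\mathbf x\rvert$ | a finite configuration and its number of points |
| $d\mathbf x$ | the measure $\sum_k\nu^k/k!$ on configurations |
| $h$ | unnormalized density, with $h(\emptyset)=1$ |
| $Z=e^L$ | normalizing constant $\int h\,d\mathbf x$ |
| $\pi$, $X$ | target law $h\,d\mathbf x/Z$, and a sample from it |
| $\pi_N$, $Z_N$ | $\mathbb P(\lvert X\rvert=N)$ and $Z\pi_N$ |
| $\lVert\cdot\rVert$ | total variation distance, with values in $[0,1]$ |

Distances between points are measured in the plane. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. Random $o(\cdot)$ terms are meant in probability.

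## 2 Point process framework

### 2.1 Conditions

For each $m$, the density $h$ is hereditary: it is positive on all subsets of a configuration on which it is positive. We work on $\{h>0\}$ and put $\lambda(u|\mathbf x)=h(\mathbf x\cup u)/h(\mathbf x)$. The constants below do not depend on $m$.

**Condition 1 (stability).** $\lambda(u|\mathbf x)\le R_h$.

**Condition 2 (finite range).** $\lambda(u|\mathbf x)$ depends on $\mathbf x$ only through its points within distance $r$ of $u$.

**Condition 3 (bounded attraction).** $\lambda(u|\mathbf x\cup\mathbf y)\le\kappa\,\lambda(u|\mathbf x)$ for some finite $\kappa\ge1$.

**Condition 4 (density and pressure).** $|X|/V\to\rho>0$ in probability, and $L/V\to p>0$.

We write $n=\rho V$ and $\alpha=p/\rho$.

Condition 1 is the stability condition of [5], [15]. Condition 3 holds for all repulsive models, such as the Strauss and hard core processes. Given Condition 1, it also holds whenever the nonzero values of $\lambda$ are bounded below, as for area interaction. Conditions 1–3 survive multiplication by a bounded one-point data term. None of the constants has to be small.

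We shall use the Georgii–Nguyen–Zessin identity, which here follows directly from the definition of $d\mathbf x$:
$$\mathbb E\sum_{u\in X}f(X\setminus u,u)=\mathbb E\int f(X,u)\lambda(u|X)\,\nu(du),\qquad f\ge0.\tag{1}$$

### 2.2 Partition functions

For $\varphi:S\to[0,1]$, let
$$Z(\varphi|\mathbf x)=\int\prod_{u\in\mathbf y}\varphi(u)\,\frac{h(\mathbf x\cup\mathbf y)}{h(\mathbf x)}\,d\mathbf y .$$

**Lemma 1.** *Under Conditions 1 and 2:*

*(i) $|\log Z(\varphi|\mathbf x)-\log Z(\varphi'|\mathbf x)|\le R_h\int|\varphi-\varphi'|\,d\nu$.*

*(ii) $|\log Z(\varphi|\mathbf x\cup u)-\log Z(\varphi|\mathbf x)|\le4r^2R_h$.*

*(iii) Let $(S_c)$ be a finite partition of $S$. If $\varphi$ vanishes at each point within distance $r$ of a part other than its own, then $Z(\varphi|\mathbf x)=\prod_cZ(\varphi\mathbf 1_{S_c}|\mathbf x\cap S_c)$.*

*Proof.* For $\psi\ge0$, expanding the product and using Condition 1 gives
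$$Z(\varphi|\mathbf x)\le Z(\varphi+\psi|\mathbf x)\le e^{R_h\int\psi\,d\nu}Z(\varphi|\mathbf x).$$
Comparison with $\min(\varphi,\varphi')$ proves (i). For (ii), set $\varphi$ to zero within distance $r$ of $u$. Both logarithms decrease by at most $4r^2R_h$, and they become equal. For (iii), write the ratio of densities as a product of values of $\lambda$. Each factor involves only one part. ∎

## 3 Monte Carlo samplers and burn-in

### 3.1 The class of samplers

A **sampler** is a $\pi$-reversible Markov kernel that changes the number of points by at most one per step. This includes every fixed mixture of the kernels of [15]. It also allows splitting and merging, and arbitrary reversible moves that preserve the number of points.

A **birth or death sampler** is specified by a birth density $g$. From $\mathbf x$ it adds a point according to $g(\mathbf x,u)\nu(du)$. It removes $u\in\mathbf x$ with probability
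$$g(\mathbf x\setminus u,u)\big/\lambda(u|\mathbf x\setminus u),\tag{2}$$
and otherwise it stays at $\mathbf x$. Provided these probabilities sum to at most one, (1) shows that the kernel is reversible. Viewed as a proposition kernel, it has Green's ratio equal to one.

### 3.2 Main result

**Theorem.** *Assume Conditions 1–4, and let $T^*=n\coth\big(p/(2\rho)\big)$.*

*(a) For any samplers $P_m$ and times $t_m$ with $\limsup t_m/T^*<1$,*
$$\|P_m^{t_m}(\emptyset,\cdot)-\pi\|\to1 .$$

*(b) There are Harris recurrent, geometrically ergodic birth or death samplers $P_m$ and times $t_m=(1+o(1))T^*$ such that*
$$\|P_m^{t_m}(\emptyset,\cdot)-\pi\|\to0 .$$

Thus, to first order, the optimal burn-in depends on two numbers only: the typical number of points and the probability $e^{-L}$ of the empty configuration. Moves that preserve the number of points do not improve it.

## 4 A limit on all proposition kernels

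This section uses no condition on the interaction.

**Proposition 1.** *Let $\pi(\emptyset)=e^{-L}>0$, and run any sampler from $X_0=\emptyset$. Put $D_t=(|X_t|-t^{3/4})^+$. Then*
$$2D_t\operatorname{artanh}(D_t/t)\le L+t^{3/4}$$
*with probability tending to one as $t\to\infty$, uniformly in $\pi$ and in the sampler.*

*Proof.* Let $z=1-1/t$, $f_0=e^L\mathbf 1_{\{\emptyset\}}$ and $W=1+\sum_{k\ge0}z^kP^kf_0$. Then
$$zPW\le W,\qquad f_0\le W,\qquad 1\le W\le(t+1)e^L,\qquad\int W\,d\pi=t+1 .$$
For $0\le j<t$, put $s_j=\log\big(W(X_j)/W(X_{j+1})\big)$. These satisfy $\sum_j s_j\le L+\log(t+1)$.

*Two martingales.* Let $\phi$ be an antisymmetric function of two configurations, with $|\phi|\le1$. Define
$$\psi(\mathbf x,\mathbf y)=\frac{\phi(\mathbf x,\mathbf y)W(\mathbf y)}{W(\mathbf x)+W(\mathbf y)},\qquad\bar\psi(\mathbf x)=\int P(\mathbf x,d\mathbf y)\psi(\mathbf x,\mathbf y).$$
By Azuma's inequality, the sum
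$$M_1=\sum_{j<t}\big[\psi(X_j,X_{j+1})-\bar\psi(X_j)\big]$$
exceeds $t^{2/3}$ in absolute value with probability at most $2e^{-t^{1/3}/8}$.

Consider the substochastic kernel $\hat P(\mathbf y,d\mathbf x)=zP(\mathbf y,d\mathbf x)W(\mathbf x)/W(\mathbf y)$, started from $W\pi/(t+1)$. By reversibility, the law of $(X_t,\dots,X_0)$ has density
$$(t+1)z^{-t}f_0(X_0)/W(X_0)\le4(t+1)$$
with respect to the path law of this chain. Antisymmetry gives $\int\hat P(\mathbf y,d\mathbf x)\psi(\mathbf x,\mathbf y)=-z\bar\psi(\mathbf y)$. Hence
$$M_2=\sum_{j<t}\big[\psi(X_j,X_{j+1})+z\bar\psi(X_{j+1})\big],$$
read backwards, is a martingale for $\hat P$, with $\psi=0$ on killing. Under the original law, $|M_2|>t^{2/3}$ therefore has probability at most $8(t+1)e^{-t^{1/3}/8}$.

The terms in $\bar\psi$ contribute at most $3$ in absolute value to $M_1+M_2$. Also $2\psi(X_j,X_{j+1})=\phi(X_j,X_{j+1})(1-\tanh(s_j/2))$. So, with probability tending to one,
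$$\Big|\sum_{j<t}\phi(X_j,X_{j+1})\big(1-\tanh(s_j/2)\big)\Big|\le3t^{2/3}.\tag{3}$$

*Two choices of $\phi$.* Let $\bar s_j$ be $s_j$ clipped to $[-2\log t,2\log t]$, and let $v_j=\tanh(|\bar s_j|/2)$. Since $\mathbb Ee^{-s_j}\le1/z\le2$, we have $\bar s_j\le s_j$ for all $j$ with probability at least $1-2/t$.

Apply (3) with $\phi=|\mathbf y|-|\mathbf x|$. Since $|\tanh(s_j/2)|\le v_j+2t^{-2}$,
$$|X_t|\le\sum_jv_j+4t^{2/3}.$$
Apply it again with $\phi$ equal to the clipped logarithmic ratio divided by $2\log t$:
$$\sum_j2v_j\operatorname{artanh}v_j\le\sum_j\bar s_j\tanh(s_j/2)\le L+\log(t+1)+6t^{2/3}\log t .$$
The function $v\operatorname{artanh}v$ is convex and increasing on $[0,1)$, so Jensen's inequality concludes. ∎

*Proof of part (a).* The distance to $\pi$ is nonincreasing in time. We may thus take $t=\lfloor cV\rfloor$ with $\rho<c<\rho\coth(p/(2\rho))$. Then $2\rho'\operatorname{artanh}(\rho'/c)>p$ for some $\rho'<\rho$. Proposition 1 gives $|X_t|\le\rho'V+o(V)$ w.h.p., while $|X|/V\to\rho$. ∎

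## 5 Ordering the points of the target

From now on, Conditions 1–4 hold. Equality in Jensen's inequality asks for the same decrease of $\log W$ at each birth. We first arrange this on large scales, by listing the points of $X$ region after region. A small fraction of the points is scattered throughout the list. These points provide the freedom needed in Section 6 to equalize single births.

Set $C=1+\alpha+R_h/\rho+4r^2R_h$ and $\varepsilon=e^{-10C}$. Fix $A>4C$ and an integer $J\ge16$.

### 5.1 Regions

**Lemma 2.** *There are a partition $S=S_1\cup\dots\cup S_J$ and subsets $S_c^\circ\subset S_c$, whose points are farther than $r$ from $S\setminus S_c$, such that*
$$\nu(S_c)=V/J+o(V),\qquad\nu(S_c\setminus S_c^\circ)=o(V),$$
$$\log Z(\mathbf 1_{S_c^\circ}|\emptyset)=L/J+o(V),\qquad|X\cap S_c|=n/J+o(V).$$

*Proof.* Cut the window into $\lceil\sqrt m\rceil^2$ equal squares. The core of a square consists of its points farther than $r$ from its boundary. The cores miss a measure $o(V)$. By Lemma 1, the numbers $\log Z(\mathbf 1_{\rm core}|\emptyset)$ are each $O(m)$ and sum to $L+o(V)$. By (1) and Condition 1, the number of points of $X$ in a square has second moment $O(m^2)$.

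Give the squares independent uniform colors in $\{1,\dots,J\}$. Let $S_c$ and $S_c^\circ$ be the unions of the squares and of the cores of color $c$. For areas, logarithms and counts alike, the sum over one color differs from $1/J$ of the total by a quantity of mean square $O(m^3)=o(V^2)$. Some deterministic coloring therefore has all the stated properties. ∎

### 5.2 Times

Give each point of $X\cap S_c$ an independent time in $[0,1]$ with distribution function
$$F_c(s)=\varepsilon s+(1-\varepsilon)\min\{1,(Js-c+1)^+\}.$$
For $u\in S_c$ we also write $F_u=F_c$. Note that
$$\varepsilon\le F_c'\le J,\qquad\sum_cF_c(s)=Js.\tag{4}$$
For $0\le s<s'\le1$, put $\Delta_c=F_c(s')-F_c(s)$, and likewise $\Delta_u$.

Let $\omega$ be the continuous function with $\omega(0)=\omega(1)=0$ whose slope is $A$ on $[0,2/J]$ and $[1-2/J,1]$, and $-4A/(J-4)$ in between. Extend it by zero beyond $1$. Define
$$\chi(\Delta)=\Delta\log\Delta+C\min(\Delta,1-\Delta),\qquad H(s,s')=\omega(s')-\omega(s)+\frac1J\sum_c\chi(\Delta_c).$$

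**Lemma 3.** *If $J$ is large enough in terms of $C$ and $A$, then $H(s,s')<0$ whenever $0<s'-s<1$.*

*Proof.* Let $\ell=s'-s$. We classify $c$ by the position of the interval $[(c-1)/J,c/J]$.

- At most $J\ell$ intervals lie in $[s,s']$. For these, $\chi(\Delta_c)\le C\varepsilon(1-\ell)$.
- At least $J(1-\ell)-2$ intervals miss $(s,s')$. For these, $\Delta_c=\varepsilon\ell$ and $\chi(\Delta_c)\le-\varepsilon\ell(9C+\log(1/\ell))$.
- At most two remain. For these, (4) gives $\chi(\Delta_c)/J\le C\min(\ell,1-\ell,1/J)$.

Therefore
$$\frac1J\sum_c\chi(\Delta_c)\le C\varepsilon\ell(1-\ell)-\Big(1-\ell-\frac2J\Big)^+\varepsilon\ell\Big(9C+\log\frac1\ell\Big)+2C\min\Big(\ell,1-\ell,\frac1J\Big).\tag{5}$$

Suppose $\ell\ge3/4$. The right side of (5) is at most $4C\min(1-\ell,1/J)$. On $[0,1/4]$ we have $\omega(x)\ge A\min(x,1/J)$, so
$$\omega(s')-\omega(s)=-\omega(s)-\omega(1-s')\le-A\min(1-\ell,1/J).$$
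As $A>4C$, we get $H<0$.

Suppose $\ell\le3/4$. Then $1-\ell-2/J\ge1/8$ and $\omega(s')-\omega(s)\le4A\min(\ell,1/J)$. Hence
$$H(s,s')/\ell\le-\frac\varepsilon8\Big(1+\log\frac1\ell\Big)+5A\min\Big(1,\frac1{J\ell}\Big).$$
For large $J$, this is negative both when $\ell\le J^{-1/2}$ and when $\ell>J^{-1/2}$. ∎

We take $J$ this large from now on.

### 5.3 Two estimates

Let $\mathbf x(s)$ be the set of points of $X$ with time at most $s$. Given these points and their times, $\mathbf y=\mathbf x(s')\setminus\mathbf x(s)$ has density
$$f_{s,s'}(\mathbf y)=\prod_{u\in\mathbf y}\Delta_u\cdot\frac{h(\mathbf x(s)\cup\mathbf y)}{h(\mathbf x(s))}\cdot\frac{Z(1-F_\cdot(s')\,|\,\mathbf x(s)\cup\mathbf y)}{Z(1-F_\cdot(s)\,|\,\mathbf x(s))}\tag{6}$$
with respect to $d\mathbf y$. This follows by integrating out the points of time greater than $s'$.

**Lemma 4.** *For each $\beta\in(0,1)$ there is $c_0>0$ such that w.h.p., for all $s,s'$ with $\beta/2\le s'-s\le1-\beta/2$,*
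$$\log\Big[f_{s,s'}\big(\mathbf x(s')\setminus\mathbf x(s)\big)\frac{h(\mathbf x(s))}{h(\mathbf x(s'))}\Big]\le-L(s'-s)-n\big(\omega(s')-\omega(s)\big)-c_0n .$$

*Proof.* All error terms below are uniform in $s,s'$. Lemma 2 and the Glivenko–Cantelli theorem give
$$|\mathbf x(s)\cap S_c|=(n/J)F_c(s)+o(n),\qquad|\mathbf x(s)|=ns+o(n).\tag{7}$$
Put
$$E_c(s)=\log Z\big((1-F_c(s))\mathbf 1_{S_c^\circ}\,\big|\,\mathbf x(s)\cap S_c\big)-(L/J)(1-F_c(s)).$$
By Lemma 1(i), (iii) and (4),
$$\log Z(1-F_\cdot(s)|\mathbf x(s))=L(1-s)+\sum_cE_c(s)+o(n).$$
By Lemma 1(i), (ii) and (7), $|E_c(s')-E_c(s)|\le C(n/J)\Delta_c+o(n)$ for all $s<s'$. Moreover $E_c(0)=o(n)$ and $E_c(1)=0$. Using the same bound on $[0,s]$ and $[s',1]$, we may replace $\Delta_c$ in it by $\min(\Delta_c,1-\Delta_c)$.

Since $\Delta_c\ge\varepsilon\beta/2$, the logarithm of the product in (6) is $(n/J)\sum_c\Delta_c\log\Delta_c+o(n)$. The quantity to be bounded is thus at most
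$$-L(s'-s)+(n/J)\sum_c\chi(\Delta_c)+o(n).$$
By Lemma 3, the continuous function $H$ has a negative maximum on the compact set of pairs considered. ∎

**Lemma 5.** *For large $m$ there are functions $\Phi,\Phi'$ of finite lists, equal to $1$ on the empty list, with the following properties. Their integrals with respect to $\nu^i$ are at most $(4/\rho)^i$. If $\mathbf y$ has at least $n/(2J)$ points in each region, and $\sigma,\tau$ are disjoint lists of other points, then the time order of $\sigma\cup\mathbf y\cup\tau$ begins with $\sigma$ and ends with $\tau$ with probability at most $\Phi(\sigma)\Phi'(\tau)$.*

*Proof.* By (4), the probability that all times of $\mathbf y$ lie in $[t,t']$ is at most
$$\exp\Big(-\sum_{v\in\mathbf y}\big[F_v(t)+1-F_v(t')\big]\Big)\le e^{-nt/2}e^{-n(1-t')/2}.$$
We may therefore take
$$\Phi(u_1,\dots,u_i)=\int_{0<t_1<\dots<t_i<1}e^{-nt_i/2}\prod_kF'_{u_k}(t_k)\,dt,$$
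and define $\Phi'$ symmetrically. Lemma 2 and (4) give $\int F_u'(t)\nu(du)\le2V$. Both integrals are then at most $(2V)^i(2/n)^i$. ∎

## 6 An optimal birth or death sampler

### 6.1 Parameters

Fix $0<\eta<\min(\alpha,1)/2$. Put
$$\delta=\eta^3,\qquad a=\alpha-\eta,\qquad\gamma=\tanh(a/2),\qquad D=4R_h/\rho .$$
Choose $A>4C$ with $\max(D,1)e^{-A}\le\delta^2/2$. Then choose $J$ as in Lemma 3, with $4A/(J-4)<\eta$. Finally let
$$C_1=\frac{2\kappa J}{\varepsilon\delta},\qquad C_2=C_1e^{\alpha+A+1},\qquad\zeta=\frac\delta{2C_2},\qquad\beta=\min\Big(\frac1{6J},\frac1{4C_2}\Big).$$
These constants stay fixed as $m\to\infty$, and $m$ is always taken large. Constants implied by $O(\eta)$ depend only on $\alpha$.

By Condition 4, there is a set $\mathcal N$ of integers such that
$$\max_{N\in\mathcal N}|N-n|=o(n),\qquad\min_{N\in\mathcal N}\pi_N\ge n^{-2},\qquad\pi_{\mathcal N}:=\sum_{N\in\mathcal N}\pi_N\to1 .$$
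For $N\in\mathcal N$, put $G_{N,N}=1$. For $0\le k\le N-1$ and $s=k/(N-1)$, define
$$\log G_{N,k}=(1-s)\log Z_N+s\log(\zeta n)-(N-1)\omega(s).$$
The number $G_{N,k}$ is the density, relative to $\pi$, that we aim for after $k$ births on the way to $N$ points. Since $\log Z_N=L+O(\log n)$, we have uniformly
$$\log G_{N,k}=L(1-k/n)-n\omega(k/n)+o(n).\tag{8}$$
For $1\le k\le N-1$, the decrements $a_{N,k}=\log(G_{N,k-1}/G_{N,k})$ satisfy
$$a\le a_{N,k}\le\alpha+A+1,\qquad a_{N,k}\ge A\quad\text{if }\min(k,N-k)\le\beta n.\tag{9}$$

### 6.2 A random tree of lists

We apply $h$ and $\lambda$ to a list through its set of points. Let $\varpi(\sigma)$ be the probability that the times of Section 5.2 put the points of $\sigma$ in the listed order. Given $|X|=N$, the ordered list of $X$ has density
$$q_N(\sigma)=h(\sigma)\varpi(\sigma)/Z_N\tag{10}$$
with respect to $\nu^N$. For shorter lists, $q_N$ denotes the marginal density of the initial segment. We write $q_N(u|\sigma)=q_N(\sigma u)/q_N(\sigma)$.

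A **node** is a pair $(N,\sigma)$ with $N\in\mathcal N$, $|\sigma|\le N$ and $q_N(\sigma)>0$. It is **final** if $|\sigma|=N$, and **inner** otherwise. The step from $(N,\sigma)$ to $(N,\sigma u)$ is **admissible** if
$$0<q_N(u|\sigma)\le C_1\lambda(u|\sigma)/n .$$
An admissible step to an inner node of length $k$ receives the weight
$$\theta=e^{a_{N,k}}q_N(u|\sigma)/\lambda(u|\sigma)\le C_2/n .$$
An admissible step to a final node receives the weight $\theta=1$.

A node is admissible if all its steps are. We then write $\Theta_N(\sigma)$ for the product of their weights. For an inner node of length $k$, the product telescopes:
$$\Theta_N(\sigma)=\frac{Z_N\,q_N(\sigma)}{G_{N,k}\,h(\sigma)}.\tag{11}$$

**Thinning.** Cut the window into very small square cells, whose size is chosen in Section 6.7. Attach an independent uniform variable on $[0,1]$ to each pair formed by $N\in\mathcal N$ and a sequence of at most $N$ cells. Each node uses the variable $U$ of its sequence of cells.

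An admissible step to an inner node is **open** if the variable of that node satisfies $U\le(1-n^{-2})\theta$. Admissible steps to final nodes are always open. A node is open if all its steps are. Define
$$K_N(\sigma,du)=\mathbf 1\{\text{the step to }\sigma u\text{ is open}\}\,\frac{q_N(u|\sigma)}\theta\,\nu(du).$$
For $|\mathbf x|=N\in\mathcal N$, define
$$Y(\mathbf x)=\sum_{\substack{(N,\sigma)\text{ open}\\ \sigma\text{ lists }\mathbf x}}\frac{\varpi(\sigma)}{\Theta_N(\sigma)}.$$

**Pruning.** Nodes of length zero are **kept**. A node $(N,\sigma u)$ is kept if it is open, its parent is kept, and:

- (K1) $K_N(\sigma,S)\le1$;
- (K2) no other open inner node, for any value of $N$, has the same set of points;
- (K3) if it is final, then $Y(\sigma u)\le1+\eta$.

Let $\tilde K_N$ be $K_N$ restricted to kept children. By (K1), it is substochastic.

### 6.3 Algorithm

Put $b_{N,0}=\gamma\pi_N$. For $1\le k\le N-1$, put
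$$d_{N,k}=e^{-a_{N,k}}b_{N,k-1},\qquad b_{N,k}=\gamma+d_{N,k}.$$

**Algorithm C.** *Fix the uniform variables once and for all. In state $\mathbf x$, give birth according to the following measure:*

1. *$\sum_Nb_{N,0}\tilde K_N(\emptyset,du)$, if $\mathbf x=\emptyset$;*
2. *$b_{N,k}\tilde K_N(\sigma,du)$, if $\mathbf x$ is the set of a kept inner node $(N,\sigma)$ of length $k\ge1$;*
3. *zero otherwise.*

*Remove points according to (2), and stay at $\mathbf x$ with the remaining probability.*

By (K2), the node in case 2 is determined by $\mathbf x$. This is why the sampler needs no memory.

### 6.4 Property

**Proposition 2.** *For large $m$, Algorithm C defines a birth or death sampler $P$. For suitable values of the uniform variables, there is a time $t=n/\gamma+o(n)$ with $\|P^t(\emptyset,\cdot)-\pi\|=O(\eta)$.*

### 6.5 Proof: reversibility

We only have to check that the probabilities sum to at most one. By induction and (9), $b_{N,k}\le\gamma/(1-e^{-a})=1/(1+e^{-a})$. For $k\ge1$, it follows that
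$$b_{N,k}+d_{N,k}\le1,\qquad d_{N,k}/b_{N,k}\le e^{-a},\qquad b_{N,k}-d_{N,k}=\gamma.\tag{12}$$

On an open step to an inner node of length $k$, the density of $K_N$ is $e^{-a_{N,k}}\lambda(u|\sigma)$. By (2) and (K2), the only possible death at a kept inner node is that of its last point, and it has probability $d_{N,k}$.

The set $\mathbf x$ of a kept final node has no births, by (K2). If the kept final node $(N,\sigma u)$ lists $\mathbf x$, then (10) and (11) give
$$\frac{q_N(u|\sigma)}{\lambda(u|\sigma)}=\frac1{\zeta n}\cdot\frac{\varpi(\sigma u)}{\Theta_N(\sigma u)}.$$
Summing over these nodes, we obtain
$$1-P(\mathbf x,\{\mathbf x\})\le Y(\mathbf x)/(\zeta n)\le2/(\zeta n).\tag{13}$$
At $\emptyset$ the birth probability is at most $\gamma$. All other states are fixed. So $P$ is a birth or death sampler.

### 6.6 Proof: overlaps between lists

Let $\sigma$ be the ordered list of $X$, let $N=|X|$, and let $\sigma_i$ be the initial segment of length $i$. For $i<j$, define
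$$B_{N'}(i,j)=\frac{G_{N',i}\,h(\sigma_i)}{G_{N',j}\,h(\sigma_j)}\sum_\tau\frac{q_{N'}(\tau)}{q_{N'}(\sigma_i)}.$$
The sum runs over the admissible nodes $(N',\tau)$ such that $\tau$ begins with $\sigma_i$ and has the same points as $\sigma_j$. We use this definition in two cases only: $N'=N$, or $N'\in\mathcal N$ and $i=0$. In both cases $j\le\min(N,N')$. By (11),
$$B_{N'}(i,j)=\sum_\tau\Theta_{N'}(\tau)/\Theta_{N'}(\sigma_i)\qquad\text{if }j<N'.\tag{14}$$

**Lemma 6.** *With probability at least $1-10\delta$, we have $N\in\mathcal N$, the node $(N,\sigma)$ is admissible, and*
$$\sum_{i=1}^{N-1}B_N(i,N)\le3\delta,\tag{15}$$
$$\sum_{\substack{i\ge0\\ i+2\le j<N}}B_N(i,j)+\sum_{N'\in\mathcal N\setminus\{N\}}\ \sum_{j=1}^{\min(N,N'-1)}B_{N'}(0,j)\le\delta.\tag{16}$$

*Proof.* **Admissibility.** Let $\Lambda(\mathbf x)=\int\lambda(u|\mathbf x)\nu(du)$. Let $\mathcal G$ be the event that $\Lambda(X\setminus v)\ge\delta n$ for all $v\in X$. The numbers $\Lambda(X\setminus v)$ differ by at most $8r^2R_h$, so outside $\mathcal G$ they are all at most $2\delta n$. By (1),
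$$\mathbb E\sum_{v\in X}\mathbf 1\{\Lambda(X\setminus v)\le2\delta n\}=\mathbb E\big[\Lambda(X)\mathbf 1\{\Lambda(X)\le2\delta n\}\big]\le2\delta n .$$
Thus $\mathbb P(\mathcal G^c,N\in\mathcal N)\le4\delta$. By Doob's inequality, on $\{N\in\mathcal N\}$ and outside an event of probability at most $8\delta$, we have $\mathbb P(\mathcal G|N,\sigma_k)\ge1/2$ for all $k$.

By (4), changing one point of a list changes $\varpi$ by a factor at most $J/\varepsilon$. Condition on all entries except the $(k+1)$-th, and call their set $\mathbf x'$. By (10), the conditional density of that entry at $u$ is at most $(J/\varepsilon)\lambda(u|\mathbf x')/\Lambda(\mathbf x')$. Using Condition 3 and integrating out the later entries, we get
$$q_N(u|\sigma_k)\,\mathbb P(\mathcal G\,|\,N,\sigma_ku)\le\frac{\kappa J}{\varepsilon\delta n}\lambda(u|\sigma_k).$$
Outside the exceptional event, all steps of $\sigma$ are therefore admissible.

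We now bound the terms of (15) and (16) according to the length $l=j-i$.

**Short intervals: $l\le\beta n$.** Admissibility and (9) give
$$B_{N'}(i,j)\le l!\,(C_2/n)^l\quad(j<N'),\qquad B_N(N-l,N)\le\zeta n\;l!\,(C_2/n)^l .$$
In this range, the terms $l!(C_2/n)^l$ decrease at least by half at each step. The contribution to (15) is at most $2\zeta C_2=\delta$. The contribution to the first sum of (16), where $l\ge2$, is $O(1/n)$. The contribution to the second is $O(|\mathcal N|/n)=o(1)$.

**Medium intervals: $\beta n<l<N'-\beta n$.** Use the grid of multiples of $1/\lceil n^3\rceil$ in $[0,1]$. By (4), w.h.p. no two times fall in the same grid interval. Every $\sigma_i$ then lists $\mathbf x(s)$ for some grid point $s$.

Fix grid points $s<s'$, and let $\sigma(s)$ be the ordered list of $\mathbf x(s)$. Put
$$Q(\mathbf y)=\sum_{N'\in\mathcal N}\ \sum_{\tau\text{ lists }\mathbf y}\frac{q_{N'}(\sigma(s)\tau)}{q_{N'}(\sigma(s))},$$
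where undefined terms are zero. Each value of $N'$ and of $|\mathbf y|$ contributes at most one to $\int Q\,d\mathbf y$, so this integral is at most $n^2$. Hence $Q/f_{s,s'}$, evaluated at $\mathbf x(s')\setminus\mathbf x(s)$, has mean at most $n^2$. By Markov's inequality, w.h.p. it is at most $n^9$ for all $O(n^6)$ grid pairs.

Now take the grid points that correspond to $i$ and $j$. By (7), $\beta/2\le s'-s\le1-\beta/2$. By (7) and (8),
$$\log(G_{N',i}/G_{N',j})=L(s'-s)+n(\omega(s')-\omega(s))+o(n).$$
Lemma 4 yields $B_{N'}(i,j)\le n^9e^{-c_0n+o(n)}$. The total contribution is $o(1)$.

**Long intervals: $l\ge N'-\beta n$.** Here $i$ and $k=N'-j$ are at most $\beta n$. The points of ranks $i+1,\dots,j$ include all but at most $2\beta n$ points of $X$. By Lemma 2, w.h.p. they include at least $n/(2J)$ points of each region.

Write each $q_{N'}(\tau)$ as the integral of (10) over the last $k$ entries. Condition 1 and Lemma 5 give
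$$\sum_\tau q_{N'}(\tau)\le h(\sigma_j)\,\Phi(\sigma_i)\,D^k/Z_{N'} .$$
Consequently
$$B_{N'}(i,j)\le\frac{\xi_iD^k}{G_{N',j}},\qquad\text{where}\quad\xi_i=\frac{G_{N,i}\,h(\sigma_i)\Phi(\sigma_i)}{G_{N,0}\,q_N(\sigma_i)},\quad\xi_0=1.$$
By (9), Condition 1 and Lemma 5, $\mathbb E[\xi_i|N]\le(De^{-A})^i$ for $N\in\mathcal N$ and $i\le\beta n$. Therefore $\sum_{1\le i\le\beta n}\xi_i\le\delta$ outside an event of probability at most $\delta$.

Taking $k=0$, the contribution to (15) is at most $\delta$. For $k\ge1$, (9) gives $G_{N',j}\ge\zeta ne^{A(k-1)}$. The contribution to (16) is then at most $4D|\mathcal N|/(\zeta n)=o(1)$.

Adding the three ranges proves (15) and (16). The exceptional events have total probability at most $9\delta+o(1)$. ∎

### 6.7 Proof: the tree covers the target

Let $\mu_N$ be the subprobability law obtained by $N$ successive draws from $\tilde K_N$:
$$\mu_N(d\sigma)=\mathbf 1\{(N,\sigma)\text{ kept}\}\,\frac{q_N(\sigma)}{\Theta_N(\sigma)}\,\nu^N(d\sigma).$$
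Let $\mu$ be the image of $\sum_{N\in\mathcal N}\pi_N\mu_N$ on unordered configurations, and $|\mu|$ its total mass. By (10) and (K3),
$$\mu\le(1+\eta)\pi.\tag{17}$$

**Lemma 7.** *The cells and the uniform variables can be chosen so that $|\mu|\ge1-O(\eta)$.*

*Proof.* Define a law $\mathbb P^*$ as follows. Draw $(N,\sigma)$ as in Section 6.6. If it is an admissible node, draw the uniform variables conditionally on its being open. Otherwise draw them without conditioning. An admissible final node is open with probability $(1-n^{-2})^{N-1}\Theta_N(\sigma)$. Hence, averaging over the uniform variables,
$$\mathbb E|\mu|\ge(1-o(1))\,\mathbb P^*\big((N,\sigma)\text{ is kept}\big).$$

Take the cells so small that w.h.p. the points of $X$ lie in distinct cells. Let $\mathcal E$ be the intersection of this event with that of Lemma 6, so that $\mathbb P^*(\mathcal E)\ge1-11\delta$. On $\mathcal E$, distinct nodes made of points of $X$ use distinct variables. We check the three rules along $\sigma$.

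*(K1).* The rule is automatic for the last step. For $k\le N-2$, the mass $K_N(\sigma_k,S)$ is a sum of independent terms, one for each cell, each at most $R_h\nu(\text{cell})$. Before conditioning, its mean is at most $1-n^{-2}$, and the conditioning affects one term only. Its variance is at most $R_h^2V\max\nu(\text{cell})$. For small enough cells, it exceeds $1$ with probability at most $n^{-2}$. So (K1) fails along $\sigma$ with probability $o(1)$.

*(K2).* Consider another admissible inner node $(N',\tau)$ with the same points as $\sigma_j$. If $N'=N$, let $i$ be the length of the common initial segment of $\tau$ and $\sigma$; then $i\le j-2$. If $N'\ne N$, let $i=0$. In both cases, this node is open with conditional probability at most $\Theta_{N'}(\tau)/\Theta_{N'}(\sigma_i)$. By (14) and (16), on $\mathcal E$ the rule fails with probability at most $\delta$.

*(K3).* Group the terms $\tau$ of $Y=Y(X)$ by the length $i$ of their common initial segment with $\sigma$, counting $\sigma$ itself under $i=N-1$. Each term has conditional mean at most $\varpi(\tau)/\Theta_N(\sigma_i)$. The group $i=0$ contributes at most $1$. By (10) and (11), a group $i\ge1$ contributes at most $B_N(i,N)$. Thus (15) gives
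$$\mathbb E^*[Y;\mathcal E]\le1+3\delta .$$
On the other hand, the definitions of $Y$ and $\mathbb P^*$ give
$$\mathbb E^*\big[(1-n^{-2})^{N-1}/Y;\ \mathcal E\big]\le\mathbb E\,\pi(Y>0)\le1 .$$
So $\mathbb E^*[1/Y;\mathcal E]\le1+\delta$, and
$$\mathbb E^*\big[(Y-1)^2/Y;\ \mathcal E\big]\le2+4\delta-2(1-11\delta)=26\delta .$$
If $Y>1+\eta$, then $(Y-1)^2/Y\ge\eta^2/2$. Hence (K3) fails on $\mathcal E$ with probability at most $52\eta$.

We conclude that $\mathbb E|\mu|\ge1-O(\eta)$. Some value of the uniform variables achieves this bound. ∎

### 6.8 Proof: convergence

Fix the variables given by Lemma 7. We compare Algorithm C with an auxiliary process on lists.

The process waits at level $0$ for a geometric time of parameter $\gamma\pi_{\mathcal N}$. It then picks $N$ with probability $\pi_N/\pi_{\mathcal N}$ and moves up to level $1$. From level $k$ it moves up with probability $b_{N,k}$ and down with probability $d_{N,k}$. It stops on reaching $0$ or $N$.

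Each downward move deletes the last entry of the list. Each upward move appends a draw from $\tilde K_N$. With the missing mass of $\tilde K_N$, or if the list already contains the symbol $\dagger$, it appends $\dagger$ instead. By Section 6.5, Algorithm C can be coupled to follow the set of points of this list until $\dagger$ appears or the process stops.

**The levels.** Given $N$, the level is a Markov chain by itself. By (12) and the gambler's ruin bound, after an upward move it never returns to the previous level with probability at least $1-e^{-a}$. So the expected number of moves from $k-1$ to $k$ is at most $1/(1-e^{-a})$. Since $d_{N,1}/b_{N,1}\le e^{-A}$, the process stops at $0$ with probability at most $e^{-A}/(1-e^{-a})=O(\eta)$.

Between the first move and the stop, the level minus $\gamma$ times the elapsed time is a martingale with bounded increments. Over $3n/\gamma$ steps its fluctuations are $O(\sqrt n)$ in probability. Hence there is a deterministic $w=o(n)$ such that w.h.p. the process either stops at $0$, or stops at $N$ at a time within $w$ of $n/\gamma$.

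**The lists.** Condition on $N$ and on the whole trajectory of levels. The entries present at a given moment were drawn at times fixed by this trajectory. So a list of length $k$ has the law of $k$ successive draws.

Let $e_{N,k}$ be the probability that the first $\dagger$ in successive draws is the $k$-th entry. Then $\sum_{k\le N}e_{N,k}=1-|\mu_N|$. Summing over upward moves, $\dagger$ ever appears with probability at most
$$\sum_{N\in\mathcal N}\frac{\pi_N}{\pi_{\mathcal N}}\cdot\frac{1-|\mu_N|}{1-e^{-a}}\le\frac{1-|\mu|}{1-e^{-a}}=O(\eta).$$
For the same reason, the law of the last configuration, restricted to runs that reach $N$ without any $\dagger$, is at most $\mu/\pi_{\mathcal N}$.

**The law at time $t=\lceil n/\gamma+w\rceil$.** By (13), the sampler leaves a final configuration within $2w+1$ steps with probability $o(1)$. So the law of $X_t$ dominates a measure of mass $1-O(\eta)$ which, by (17), is at most $(1+2\eta)\pi$. This gives $\|P^t(\emptyset,\cdot)-\pi\|=O(\eta)$ and proves Proposition 2. ∎

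### 6.9 Proof: stability properties and part (b)

Let $P_{GM}$ be the Geyer and Møller kernel. With probability $1/2$ it proposes a birth with law $\nu/V$, and otherwise the death of a uniformly chosen point. It accepts according to Green's ratio. Replace $P$ by
$$P'=(1-n^{-2})P+n^{-2}P_{GM}.$$
This is still a birth or death sampler, and the law after $O(n)$ steps changes by $o(1)$.

Geyer's argument [5], [15] applies to $P'$. By Condition 1, $P_{GM}$ accepts deaths with probability bounded below, and it stays at $\emptyset$ with probability at least $1/2$. So $P'$ is irreducible and aperiodic, and the sets $\{|\mathbf x|\le k\}$ are small.

For large $|\mathbf x|$, the kernel $P$ is the identity. There $P_{GM}$ accepts all deaths, and accepts births with probability at most $R_hV/(|\mathbf x|+1)$. Thus $2^{|\mathbf x|}$ satisfies the geometric drift condition, and $P'$ is Harris recurrent and geometrically ergodic.

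Finally, $1/\gamma\to\coth(\alpha/2)$ as $\eta\to0$. Letting $\eta$ tend to zero slowly enough with $m$ proves part (b). ∎

## 7 Examples

### 7.1 Poisson point processes

For a Poisson target, $L$ equals the mean number of points, so $p=\rho$. The theorem applies, after dilation of the window, to the homogeneous and inhomogeneous targets of the experiments in [15]. For any fixed contrast between the two regions used there,
$$T^*=\frac{e+1}{e-1}\,n .$$

For comparison, here is the standard estimate for the Geyer and Møller algorithm, when the mean is $n$ and births are proposed from the exact normalized intensity. Put $z=1-1/(2n)$. The process $z^{-t}(n-|X_t|)$, stopped when $n-|X_t|\le\sqrt n\log n$, is a martingale with mean $n$ and variance at most $2nz^{-2t}$. If $nz^t\ge2\sqrt n\log n$, Chebyshev's inequality shows that it has stopped by time $t$ with probability at most $2/\log^2n$.

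That algorithm therefore needs at least $(1-o(1))n\log n$ steps. Better proposition kernels can remove the logarithm, but cannot lower the constant $\frac{e+1}{e-1}$.

### 7.2 Finite range cannot be dropped

Let $k=\lceil3V\rceil$. Take $\lambda(u|\mathbf x)=1$ if $|\mathbf x|<k$, and $\lambda(u|\mathbf x)=8$ otherwise. Conditions 1 and 3 hold.

Configurations with fewer than $k$ points have total weight at most $e^V$. The others have weight $(1-o(1))8^{-k}e^{8V}$. Since $8-3\log8>1$, Condition 4 holds with $\rho=8$ and $p=8-3\log8$.

For any sampler and any $t$, invariance of $\pi$ gives
$$P^t(\emptyset,\{|\mathbf x|=k\})\le\frac{\pi_k}{\pi(\emptyset)}=\frac{V^k}{k!}\le(e/3)^{3V}.$$
A sampler must pass through $k$ points to reach a typical configuration. Every sampler thus has a burn-in exponential in $V$, although the stability condition holds.

## Conclusion

Under Conditions 1–4, proposition kernels can bring the burn-in from the empty configuration down to $n\coth(p/(2\rho))$ steps, to first order. No reversible kernel that changes the number of points by at most one does better. The optimum is close to $n$ when the pressure per point is large, and close to $2n\rho/p$ when it is small.

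The result counts steps, for one initial state and a fixed target. Algorithm C uses partition functions and a very large table of random variables, so it is not a practical method. It does show that a superlinear lower bound on this burn-in must use more than reversibility and single point updates, for instance the cost of computing the propositions.

Two questions remain. One is whether efficiently computable kernels can approach $T^*$ under weak interaction. The other is what replaces $T^*$ when several phases coexist and $|X|/V$ does not concentrate.
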